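# The Price of Stability in k-Anonymity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A $k$-anonymization that suppresses few cells in total may still give a large set of records more stars than they would receive if published on their own. We call an anonymization *$K$-stable* if no $K$ records can all gain by forming their own group. The heuristic APPROX-DR of Park and Shim is $k$-stable whenever it covers the table, but we observe that its approximation ratio is unbounded. We ask how much stability must cost.

We prove that the price is $\Theta(\log k)$ for every $K\ge ck$, where $c$ is a large absolute constant. The price does not depend on the number of records, attributes or values. Our algorithm makes any $k$-anonymization $ck$-stable while multiplying its cost by $O(\log k)$, in time polynomial in the size of the table and the number of closed frequent itemsets. Conversely, for every $K\ge k$ there are tables on which $K$-stability costs a factor of at least $\ln k$. Some slack in $K$ is necessary, since $K$-stable anonymizations of all tables exist only when $K\ge 2k-1$.

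**Keywords:** anonymity, local recoding, closed frequent itemsets, core, price of stability

## 1. INTRODUCTION

A publisher can protect a table against linking attacks by replacing cells with stars until each record is identical to at least $k-1$ others [14]. The loss is usually measured by the total number of stars. That total does not show who bears the loss. A large, homogeneous subpopulation may be blurred only because its members are convenient partners for other records.

| | Age | Job | Gender | City |
|---|---|---|---|---|
| $t_1,t_2$ | 20s | Nurse | F | Busan |
| $t_3$ | 20s | Nurse | F | Daegu |
| $t_4,t_5$ | 50s | Pilot | M | Oslo |
| $t_6$ | 50s | Pilot | M | Bergen |

**Figure 1: A table with six records**

The optimal 2-anonymization of Figure 1 suppresses every city, although $t_1$ and $t_2$ could have been published intact. If we publish both identical pairs intact, then $t_3$ and $t_6$ lose everything.

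The two choices correspond to two algorithms of Park and Shim [12]. Their APPROX-CF approximates the total within $2(1+\ln 2k)$. Their APPROX-DR serves the most homogeneous sets first. It was the best performer in their experiments, but they left it without a guarantee. It does have a guarantee of another kind: no $k$ records can all do better by leaving together. We ask whether a guarantee of this kind is compatible with a small total. To our knowledge, the question has not been studied. Our contributions are the following.

- We show that APPROX-DR can be worse than the optimum by a factor $m/3$ on $m$ attributes. We also show that stability against coalitions of size $K\ge k$ is always achievable exactly when $K\ge 2k-1$.
- We present APPROX-ST, which runs APPROX-DR while holding some records in reserve. It makes any $k$-anonymization stable against coalitions of size $ck$, at a factor $O(\log k)$ in cost. Started from APPROX-CF, it is a stable $O(\log^2k)$-approximation. We do not optimize constants, and our proof gives $c=5\cdot10^7$.
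- We show that the factor $\log k$ is necessary for every coalition size, regardless of running time.

## 2. RELATED WORK

We first discuss approximation algorithms and then stability.

Meyerson and Williams [11] proved that minimum suppression is NP-hard and gave an $O(k\log k)$-approximation. Aggarwal et al. [1] obtained $O(k)$ in polynomial time. The ratio $O(\log k)$ is achieved in [8, 10, 12] by enumerating small subsets or closed frequent itemsets. All of these guarantees concern the total loss.

Our notion of stability is the core of a coalition formation game, restricted to large coalitions. When the members of a group all value it equally, the greedy partition is stable, as observed by Farrell and Scotchmer [7]. Proportionally fair clustering [3, 5] studies related greedy rules, and [3] also considers slack in the coalition size. Clusters there have no minimum size. The minimum size is our main difficulty, because a departing coalition makes the groups it leaves infeasible.

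Two results are closest to ours. Emek, Langner and Wattenhofer [6] repair an optimal metric matching into a stable one and analyze the repair through a weighted forest, a plan that we also follow. Their price of stability is $\Theta(n^{\log_2(3/2)})$, because repairs compound as in the example of Reingold and Tarjan [13]. Most of our work goes into preventing this compounding.

Chau and Elbassioni [4] prove a tight harmonic bound when groups have a *maximum* size and split their cost equally. Our lower bound uses the harmonic pattern of their example, realized in a table through mod-2 homology covers (see [2]). Finally, adding a diameter-like term to a potential is an idea known from local search for Steiner forest [9].

## 3. PRELIMINARIES

### 3.1 Definitions

Let $k\ge2$, and let $T$ be a table of $n\ge k$ records, possibly repeated, with $m$ attributes. For nonempty $S\subseteq T$, let $A(S)$ be the set of attributes that are not constant on $S$. The *suppression length* of $S$ is $a(S)=|A(S)|$. Its *diameter* $d(S)$ is the largest length of a pair in $S$. The set $A(S)$ grows with $S$, and

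$$A(S\cup S')=A(S)\cup A(S')\quad\text{whenever }S\cap S'\ne\emptyset. \tag{1}$$

A *$k$-anonymization* is a partition $\Pi$ of $T$ into groups of at least $k$ records. The *cost* of a record is the length of its group, and $\mathrm{cost}(\Pi)$ is the sum over all records. The minimum is $OPT(T)$. Splitting groups into sizes between $k$ and $2k-1$ never increases the cost.

As in [12], we identify a closed frequent itemset with its supporting records. Thus $F_{CF}$ consists of the sets $I\subseteq T$ with $|I|\ge k$ that contain every record agreeing with their common values. In particular $T\in F_{CF}$. Every $S$ with $|S|\ge k$ lies in some $I\in F_{CF}$ with $a(I)=a(S)$.

**DEFINITION 3.1:** *Let $K\ge k$. A $k$-anonymization is $K$-stable if every set $S$ of at least $K$ records contains a record of cost at most $a(S)$. Equivalently, every $I\in F_{CF}$ contains fewer than $K$ records of cost greater than $a(I)$.*

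The *price of $K$-stability* is the supremum, over tables with $OPT(T)>0$, of the least cost of a $K$-stable $k$-anonymization divided by $OPT(T)$.

### 3.2 APPROX-DR and Small Coalitions

APPROX-DR scans $F_{CF}$ in order of nondecreasing length. Whenever the current set has at least $k$ uncovered records, these records become a group. Just after $I$ is scanned, fewer than $k$ of its records are uncovered, and all the others have cost at most $a(I)$. Hence the output is $k$-stable if it covers $T$.

**EXAMPLE 3.2:** Let $m\ge2$, and take two clusters that differ in all attributes. Each has $k$ copies of one record and $k-1$ copies of a variant that differs from it in one attribute. Then $OPT(T)\le2(2k-1)$. APPROX-DR removes the two sets of $k$ copies and suppresses the variants completely, at cost $2(k-1)m\ge(m/3)\,OPT(T)$. ∎

**LEMMA 3.3:** *Every table has a $K$-stable $k$-anonymization if and only if $K\ge2k-1$.*

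**Proof:** A table with $2k-2$ identical records and one different record must form a single group, which is not $(2k-2)$-stable.

Conversely, remove a $k$-set of minimum length as long as at least $2k$ records remain, and let the rest be the last group. A set $S$ with $|S|\ge2k-1$ either is the last group or has a member that was removed earlier. The first such member has cost at most $a(S)$. ∎

## 4. A STABLE APPROXIMATION ALGORITHM FOR K-ANONYMITY

APPROX-DR fails in Example 3.2 because it strands a few records far from all the remaining ones. We will divide the table into blocks and keep $k$ records of each block in reserve, so that stranded records have partners nearby. Too many reserve records in one itemset could form a coalition. In that case we merge their blocks and keep only one reserve.

### 4.1 Width and Reserves

**DEFINITION 4.1:** *The width of $G\subseteq T$ is $\theta(G)=\max\{a(S):S\subseteq G,\ 1\le|S|\le2k\}$. We write $\varphi(G)=\theta(G)+d(G)$.*

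Note that $\varphi\le2\theta$. Joining blocks through an itemset $I$ adds the length of $I$ to their width. The next lemma shows that some of the added attributes have already been counted.

**LEMMA 4.2:** *Let $G$ be the disjoint union of $G_1,\dots,G_p$, let $I\subseteq T$, and let $R_i\subseteq G_i\cap I$ with $1\le|R_i|\le k$. There is a set $E$ of at most three indices such that*

$$\varphi(G)\le 2a(I)+\sum_i\varphi(G_i)-\sum_{i\notin E}\bigl(a(R_i)+d(G_i)\bigr).$$

**Proof:** Let $S$ attain $\theta(G)$, put $S_i=S\cap G_i$, and let $S_j$ be a largest part. We claim that

$$\theta(G)\le a(I)+\theta(G_j)+\sum_{i\ne j}\bigl(\theta(G_i)-a(R_i)\bigr).$$

This is clear if $S=S_j$. Otherwise pick $x\in R_j$. By (1) and $A(R_i)\subseteq A(I)$,

$$A(S)\subseteq A(I)\cup A(S_j\cup\{x\})\cup\bigcup_{i\ne j}\bigl(A(S_i\cup R_i)\setminus A(R_i)\bigr).$$

The sets $S_j\cup\{x\}$ and $S_i\cup R_i$ for $i\ne j$ have at most $2k$ records each, so the claim follows.

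Moreover, $d(G)$ is at most $a(I)$ plus the two largest values $d(G_i)$. Let $E$ consist of $j$ and these two indices. ∎

An *atom* is a set $U$ of at least $k$ records with a positive integer *weight* $w(U)$ satisfying $\theta(U)\le w(U)\le3\theta(U)$. A *block* is a union of specified disjoint atoms, and its weight is the sum of their weights.

**LEMMA 4.3:** *Let $H$ be a block with at least two atoms, and let $w=w(H)$. In polynomial time we can reach one of the following outcomes.*

1. *(Collapse) We find an integer $w'\le w/2$ with $\theta(H)\le w'\le3\theta(H)$.*
2. *(Spread) We have $\theta(H)>w/6$, and we find a $k$-set $R\subseteq H$ with $a(S)+d(H)\ge|S|\,w/(36k)$ for all nonempty $S\subseteq R$.*
3. *(Top-heavy) We have $\theta(H)>w/6$ and $\varphi(H)\le24w$, and the atoms of weight at least $w/(96k)$ have total weight at least $w/48$.*

**Proof:** Start from any $x_0\in H$. Build $X=\{x_0,\dots,x_{2k-1}\}\subseteq H$ by always adding a record that increases the length most. Let $C_i$ be the set of attributes added by $x_i$. These sets are disjoint, their sizes are nonincreasing, and $x_i$ differs from $x_0$ throughout $C_i$. No record of $H$ adds more than $|C_{2k-1}|\le a(X)/(2k-1)$ attributes to $A(X)$. Hence $a(X)\le\theta(H)\le3a(X)$.

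If $a(X)\le w/6$, take $w'=3a(X)$. Otherwise $\theta(H)>w/6$. Let $h$ be the total weight of the at most $2k$ atoms that meet $X$.

- **When $h>a(X)/4$:** We have $\varphi(H)\le6a(X)<24h\le24w$ and $h>w/24$. Atoms lighter than $w/(96k)$ contribute at most $w/48$ to $h$. This is outcome 3.

- **When $h\le a(X)/4$:** In each atom $U$ that meets $X$, fix a $k$-set $R_U$. By (1), the set $R_U\cup(X\cap U)$ has length at most $2\theta(U)\le2w(U)$. Let $C_U$ consist of the attributes in $\bigcup_{i\ge1,\,x_i\in U}C_i$ that are constant on this set. Every record of $R_U$ differs from $x_0$ throughout $C_U$. The sets $C_U$ are disjoint, and their total size is at least $a(X)-2h>w/12$.

  Put $\sigma=w/(36k)$. Then $\sum_U\lfloor|C_U|/\sigma\rfloor\ge3k-2k=k$. So we can form a $k$-set $R$ by taking at most $|C_U|/\sigma$ records from each $R_U$. For nonempty $S\subseteq R$ we get $\sigma|S|\le a(S\cup\{x_0\})\le a(S)+d(H)$. This is outcome 2. ∎

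A block consisting of one atom satisfies the conditions of outcome 3, and we regard it as top-heavy.

### 4.2 GEN-RESERVE: Merging Blocks

Fix the constants

$$\lambda=L=25,\qquad\gamma=3+36L\lambda(72\lambda+2),\qquad\Gamma=\gamma+L^2+2.$$

Then $\Gamma+1<5\cdot10^7$.

The input is a $k$-anonymization $\Pi_0$, which we may assume has group sizes at most $2k-1$. Put $W=\sum_{P\in\Pi_0}a(P)$, so that $kW\le\mathrm{cost}(\Pi_0)$. Groups of length zero are output at once and take no further part.

Each block $G$ carries a *reserve* $R(G)\subseteq G$ of $k$ records. The block for which this reserve was first chosen is the *kernel* of $G$. We call $G$ spread or top-heavy according to its kernel. A set $I\in F_{CF}$ is *overfull* if it contains at least $\Gamma k$ reserve records of current blocks $G$ with $\lambda w(G)>a(I)$.

```
Procedure GEN-RESERVE(Π0, F_CF)
begin
1.  make each P ∈ Π0 with a(P) > 0 a one-atom block of weight a(P),
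    with any k of its records as reserve
2.  while some I ∈ F_CF is overfull do {
3.    list the blocks with λw(G) > a(I) whose reserves meet I as
      G_1, G_2, ... by nondecreasing weight;  R_i := R(G_i) ∩ I
4.    j := least index with |R_1| + ... + |R_j| ≥ γk;  p := j + L²
5.    if w(G_p) ≥ L·w(G_j), merge G_1, ..., G_j and G_p into G
6.    else merge G_1, ..., G_p into G
7.    if w(G) < L·w(kernel of G_p), G inherits the reserve of G_p
8.    else G becomes its own kernel, and Lemma 4.3 is applied to it:
        collapse:  make G one atom of weight w', with any reserve
        spread:    R(G) := R
        top-heavy: choose any reserve
9.  }
end
```

**Figure 2: The GEN-RESERVE**

The merged blocks are the *children* of $G$, and $G_p$ is its *host*. All the blocks that ever exist form a forest. We record four properties of the procedure.

**(P1)** The block $G_p$ exists, and $I$ contains $k$ reserve records of blocks at least as heavy as every child. Indeed, the first $j+L^2$ blocks account for fewer than $(\Gamma-1)k$ reserve records in $I$. We fix $k$ such records and call them the *witnesses* of the merge.

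**(P2)** Each child other than the host has at most a $1/L$ fraction of the children's total weight. This is immediate in line 5. In line 6 the total is at least $L^2w(G_j)>Lw(G_p)$.

**(P3)** If $G$ has kernel $H$, then the atoms of $H$ are atoms of $G$, and $w(H)\le w(G)<Lw(H)$. Consequently $w(G)<6L\,\theta(G)$.

**(P4)** The current blocks always have total weight at most $W$. All atoms ever created have total weight at most $2W$, because a collapse creates at most half the weight that it destroys.

We next show that merging does not make the widths compound.

**LEMMA 4.4:** *Every block satisfies $\varphi(G)\le\lambda w(G)$. If $G$ is formed through an itemset of length $\ell$, then $\varphi(G)-\sum_{\text{children}}\varphi(G_i)$ is at most $2\ell$. It is at most $-72\lambda\ell$ if all the children are spread.*

**Proof:** Put $s(G)=\lambda w(G)-\varphi(G)$. We prove by induction that $s(G)\ge s(H)\ge0$, where $H$ is the kernel of $G$. A top-heavy kernel, and in particular an atom, has $s(H)\ge w(H)$.

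Consider a merge. By (P3), a spread child has

$$a(R_i)+d(G_i)\ge\frac{|R_i|\,w(G_i)}{36Lk}.$$

For a top-heavy child, $s(G_i)\ge w(G_i)/L$ is at least the same quantity. Since $w(G_i)>\ell/\lambda$, any set $E$ of at most three indices satisfies

$$\sum_{i\le j,\ i\notin E}\frac{|R_i|\,w(G_i)}{36Lk}\ge\frac{(\gamma-3)\ell}{36L\lambda}=(72\lambda+2)\ell.$$

Lemma 4.2 now gives $s(G)\ge s(G_p)+72\lambda\ell$ before any collapse, which completes the induction. The two bounds on the change in $\varphi$ follow from Lemma 4.2 and the same estimate. ∎

The next lemma is the reason our bound is independent of $n$ and $m$. It shows that a block collapses before it can consist almost entirely of very light atoms.

**LEMMA 4.5:** *There are $Q=O(k^3)$ and an absolute constant $\delta>0$ such that, in every block $G$, the atoms of weight at least $w(G)/Q$ have total weight at least $\delta w(G)$.*

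**Proof:** By (P3), it suffices to treat a kernel $H$, and we may assume that $H$ is not an atom. Put

$$w=w(H),\qquad\rho=\frac{w}{(480\lambda k)^2}.$$

Call an atom *substantial* if its weight is at least $\rho/(96Lk)$. Let $y$ be the total weight of the substantial atoms of $H$. We show that $y\ge w/(1152\lambda L)$.

**Cutting the merge tree.** Consider the tree of merges leading from the atoms of $H$ to $H$. No internal node of this tree collapsed, so weights add. Call a node *light* if its weight is at most $\rho$. Call it *rich* if substantial atoms carry at least a $1/(48L)$ fraction of its weight. By (P3) and outcome 3, every top-heavy node is light or rich. This includes every leaf.

The maximal nodes that are light or rich therefore partition $H$. We call them *cut nodes*, and their proper ancestors *upper nodes*. Upper nodes are spread and have weight greater than $\rho$. If $H$ is rich we are done, so assume that $H$ is upper.

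Let an upper node $G$ be formed through the itemset $I_G$, of length $\ell_G$. Call $G$ *outer* if it has a cut child. In that case assign one such child $Z$ to $G$, and note that $\ell_G<\lambda w(Z)$. Call $G$ *inner* otherwise. Summing Lemma 4.4 over the upper nodes gives

$$0\le\varphi(H)\le\sum_{Z\text{ cut}}\varphi(Z)+2\sum_{\text{outer}}\ell_G-72\lambda\sum_{\text{inner}}\ell_G\le3\lambda w-72\lambda\sum_{\text{inner}}\ell_G.$$

Hence

$$\sum_{\text{inner}}\ell_G\le w/24. \tag{2}$$

**The connection tree has short paths.** Form a graph $\mathcal C$ with one vertex for each cut node and one vertex $I_G$ for each upper node $G$. For each child $G'$ of $G$, choose a record in $R(G')\cap I_G$, and join $I_G$ to the cut node containing that record. By induction, the vertices at or below any cut or upper node $G$ form a tree $\mathcal C(G)$.

Let $\pi(G)$ be the largest number of cut nodes on a path of $\mathcal C(G)$, and put $u(G)=\sqrt{w(G)/\rho}$. Cut nodes have $\pi=1$, and upper nodes have $u>1$. We claim that $\pi(G)\le5u(G)$ for every upper node, and that $\pi(G)\le3u(G)$ if $G$ is also a kernel.

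Descend from $G$ through hosts, taking at least one step, until a kernel or a cut node $B$ is reached. Every host on this descent has reserve $R(B)\subseteq B$. So every itemset on the descent is joined directly to $\mathcal C(B)$. The remaining children $G'$ hang from these itemsets by single edges, so a path visits at most two of their trees. By (P2), $w(G')\le w(G)/25$. Induction then gives $\pi(G')\le\max\{1,5u(G')\}\le u(G)$, and therefore

$$\pi(G)\le\pi(B)+2u(G).$$

In all cases $\pi(B)\le3u(G)$. If $G$ is a kernel, then $B$ is either a cut node or the kernel of the host of $G$. In the latter case $w(B)\le w(G)/25$ by line 7. Either way $\pi(B)\le u(G)$, and the claim follows.

**Bounding the width.** Let $S$ attain $\theta(H)$. Let $\mathcal C_S$ be the smallest subtree of $\mathcal C$ containing the cut nodes that meet $S$. For a cut node $Z$ of $\mathcal C_S$, take $S\cap Z$ together with the records chosen for the edges of $\mathcal C_S$ at $Z$. Each such edge leads to a different record of $S\setminus Z$, so this set has at most $2k$ records. By (1),

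$$a(S)\le\sum_{Z\in\mathcal C_S}\theta(Z)+\sum_{I_G\in\mathcal C_S}\ell_G.$$

The rich cut nodes, together with the outer nodes to which they are assigned, contribute at most $2\lambda\cdot48Ly$. The inner nodes contribute at most $w/24$ by (2). Every other term is at most $\lambda\rho$. The tree $\mathcal C_S$ is a union of at most $2k$ paths between cut nodes, each with at most $10u(H)$ vertices. So the other terms total at most $20k\,u(H)\lambda\rho=w/24$.

We conclude that $w/6<\theta(H)\le96\lambda Ly+w/12$, which gives the required bound on $y$. ∎

### 4.3 APPROX-ST: Direct Approximation with Reserves

A record of a final block is *free* if it is not in that block's reserve. The algorithm runs APPROX-DR on the free records. It closes a block when the scan reaches $\lambda$ times the weight of the block.

```
Procedure APPROX-ST(Π0, F_CF)
begin
1.  run GEN-RESERVE(Π0, F_CF); all final blocks are open
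2.  for r := 0 to m do {
3.    for each I ∈ F_CF with a(I) = r
4.      if I has at least k uncovered free records, output them as a group
5.    for each open block G with min{λw(G), m} ≤ r
6.      output the uncovered records of G as a group, and close G
7.  }
end
```

**Figure 3: The APPROX-ST**

Every $k$-set lies in a closed frequent itemset of the same length. So the following holds once lines 3–4 of round $r$ are complete.

**(P5)** No $k$ uncovered free records have suppression length at most $r$.

**LEMMA 4.6:** *APPROX-ST outputs a $(\Gamma+1)k$-stable $k$-anonymization. Every record covered in round $r$ has cost at most $r$.*

**Proof:** A group from line 4 has at least $k$ records and length at most $r$. A block closed in round $r$ has $\theta(G)\le r$ by Lemma 4.4. By (P5), its uncovered records are its $k$ reserve records and fewer than $k$ free ones. They form a valid group of length at most $\theta(G)\le r$. All blocks are closed by round $m$.

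Now let $I\in F_{CF}$ have length $r$. Its records of cost greater than $r$ are uncovered after round $r$. Fewer than $k$ of them are free. The others are reserve records of blocks with $\lambda w(G)>r$. There are fewer than $\Gamma k$ of these, since $I$ is not overfull. ∎

**LEMMA 4.7:** *The output of APPROX-ST has cost $O(kW\log k)$.*

**Proof:** The reserve records cost at most $k\lambda W$ in total. For real $r>0$, call a free record *waiting* if it is uncovered after round $\lfloor r\rfloor$. Let $N(r)$ be the number of waiting records, with $N(r)=0$ for $r\ge m$. By Lemma 4.6, the free records cost at most $\int_0^\infty N(r)\,dr$.

Fix $r$. In the forest of all blocks, call a node *large* if its width exceeds $r$, and *small* otherwise. Widths never decrease towards the roots. Let $M(r)$ be the number of kernels ever created with weight greater than $r/(\lambda L)$. Every block of weight greater than $r/\lambda$ has such a kernel, and this includes every large block. Disjoint blocks have different kernels.

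Call a small child of a large node a *piece*. Pieces are pairwise disjoint. A waiting record lies in an open small root, in a large leaf, or in a piece.

An open small root has $\lambda w(G)>r$, since weights are integers, and it holds fewer than $k$ waiting records by (P5). A leaf has fewer than $2k$ records. These roots and leaves are pairwise disjoint, so together they hold at most $2kM(r)$ waiting records.

For a piece $Y$, let $I_Y$ be the itemset that formed its parent. Put $v(Y)=2\lambda w(Y)/r$ if this number exceeds $1/k$, and $v(Y)=0$ otherwise. Let $V(r)=\sum_Yv(Y)$.

*Claim.* If the itemsets $I_Y$ of a family $\mathcal Y$ of pieces share a record $x$, then $\mathcal Y$ holds at most $2k\bigl(1+\sum_{Y\in\mathcal Y}v(Y)\bigr)$ waiting records.

To prove it, note that any $S\subseteq Y$ with $|S|\le k$ satisfies

$$a(S\cup\{x\})\le\theta(Y)+a(I_Y)\le2\lambda w(Y).$$

By (1) and (P5), each of the following subfamilies holds fewer than $k$ waiting records:

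- all the pieces with $v=0$ together, because $k$ records lie in at most $k$ pieces;
- any pieces whose values $v$ are positive and sum to at most 1;
- any single piece, because it is small.

The pieces with $v>0$ can be packed into at most $1+2\sum v(Y)$ subfamilies of the last two kinds. This proves the claim.

We apply the claim in two ways.

- **When the parent has only small children:** Such parents are large and pairwise disjoint, so there are at most $M(r)$ of them. Applying the claim to the children of each parent gives at most $2k(M(r)+V(r))$ waiting records.

- **When the parent has a large child:** By (P1), its witnesses are reserve records of blocks of weight greater than $r/\lambda$. At most $kM(r)$ different records can occur as such witnesses. For each of them, apply the claim to those pieces of this case whose parents it witnesses. Every piece is counted exactly $k$ times. Dividing by $k$ again gives at most $2k(M(r)+V(r))$ waiting records.

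Thus $N(r)\le6kM(r)+4kV(r)$. It remains to integrate $M$ and $V$.

The kernels that have a given $U$ as an atom form a chain, and consecutive ones grow in weight by a factor of at least $L$. This follows from line 7 if the path between them uses only hosts, and from (P2) otherwise. So at most $1+\log_LQ$ of them have weight at most $Qw(U)$. By Lemma 4.5 and (P4),

$$\int_0^\infty M(r)\,dr=\lambda L\sum_{\text{kernels }H}w(H)\le\frac{\lambda L}{\delta}\cdot2W(1+\log_LQ).$$

By (P3), a piece with $v(Y)>0$ has $r/(2\lambda k)<w(Y)<6Lr$. Lemma 4.5 therefore gives

$$V(r)\le\frac{2\lambda}{\delta r}\sum\Bigl\{w(U):\ U\text{ an atom},\ \frac{r}{2\lambda kQ}\le w(U)\le6Lr\Bigr\}.$$

Hence $\int_0^\infty V(r)\,dr\le(2\lambda/\delta)\cdot2W\ln(12\lambda LkQ)$. Both integrals are $O(W\log k)$. ∎

There are fewer than $n/k$ merges. Each needs one scan of $F_{CF}$ and at most one application of Lemma 4.3. Since $kW\le\mathrm{cost}(\Pi_0)$, we obtain our main result.

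**THEOREM 4.8:** *Let $c=5\cdot10^7$. Given $F_{CF}$ and any $k$-anonymization $\Pi_0$, APPROX-ST computes a $ck$-stable $k$-anonymization of cost $O(\log k)\cdot\mathrm{cost}(\Pi_0)$, in time polynomial in $n$, $m$ and $|F_{CF}|$.*

Park and Shim show that APPROX-CF computes a $k$-anonymization of cost at most $2(1+\ln2k)\,OPT(T)$, in time polynomial in the same quantities [12, Theorems 4.11 and 4.14]. We may use it as $\Pi_0$.

**COROLLARY 4.9:** *Given $F_{CF}$, a $ck$-stable $k$-anonymization of cost $O(\log^2k)\cdot OPT(T)$ can be computed in time polynomial in $n$, $m$ and $|F_{CF}|$.*

## 5. A MATCHING LOWER BOUND

We construct a table that has a cheap anonymization in which every group contains one record of each of $k$ types. Stability will force almost all records to be grouped by type instead. Let $\mathcal H_k=\sum_{j=1}^k1/j$.

**The graph.** Fix $K\ge k$ and $0<\varepsilon<1$. Choose an integer $D\ge2k^2K/\varepsilon$ and a multiple $b$ of $k!$ with $b>\max\{k,2/\varepsilon\}$. Put $r_j=kb/j-1$ for $j=1,\dots,k$.

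We need a connected bipartite graph $B$ of girth greater than $k$, whose two sides consist of *plain* nodes and *typed* nodes. Each typed node has degree $D$ and a type in $\{1,\dots,k\}$. Each plain node has exactly one neighbor of each type. An edge has the type of its typed end.

The complete bipartite graph with sides of sizes $D$ and $k$ has all these properties except possibly the girth. To double the girth of a graph with edge set $E$, take the vertices $(v,z)$ with $z\in\mathbb F_2^{E}$. Join $(u,z)$ to $(v,z+\mathbf 1_e)$ for each edge $e=uv$. A cycle projects to a closed non-backtracking walk that uses each edge an even number of times, so it is at least twice as long as the old girth. We repeat this step and take a component.

**The table.** Obtain $B'$ by subdividing every edge $e$ of $B$ with a vertex, also named $e$. Fix a node $v_0$ of $B$. A *record* is an edge set $x$ of $B'$ whose odd-degree vertices are exactly $v_0$ and one subdivision vertex $e(x)$. The type of $x$ is the type of $e(x)$.

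Each node $v$ of $B$ gives an attribute, whose value is the set of edges of $x$ at $v$. This attribute is repeated $b$ times if $v$ is plain, and $r_j$ times if $v$ has type $j$. Let $T$ consist of all the records, and put $n=|T|$. The records are distinct, so $OPT(T)>0$.

Let $v$ be an end of $e(x)$. The *line* through $x$ at $v$ consists of the records

$$x\,\triangle\,\{v\,e(x)\}\,\triangle\,\{v\,e\},\qquad e\text{ an edge of }B\text{ at }v.$$

They differ exactly in the attributes of $v$. The lines at plain nodes partition $T$ into $k$-sets of length $b$, each with one record of every type. Hence $OPT(T)\le nb$, and there are $n/k$ records of each type. The lines at nodes of type $j$ partition the records of type $j$ into $D$-sets of length $r_j$.

Given a $k$-anonymization, call a record of type $j$ *content* if its cost is at most $r_j$.

**LEMMA 5.1:** *If a group contains at least $k$ content records, then all its records have the same type $j$ and cost exactly $r_j$.*

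**Proof:** Let $G$ be the group, and let $j$ be the largest type of a content record in it. Then $a(G)\le r_j$. Let $J$ be the set of nodes whose attributes are not constant on $G$. Every node has at least $b-1$ attributes, and $(k+1)(b-1)>r_1$. Hence $|J|\le k$. By the girth condition, the edges of $B'$ at $J$ form a forest.

For distinct $x,x'\in G$, the set $x\triangle x'$ is a nonempty subset of this forest, so it has vertices of odd degree. Its set of odd-degree vertices is $\{e(x)\}\triangle\{e(x')\}$. Thus $e(x)\ne e(x')$, and both of these edges of $B$ have an end in $J$.

The content records therefore give at least $k$ different edges of type at most $j$ with an end in $J$. There are fewer than $k/j$ plain nodes in $J$, and they account for fewer than $k$ such edges. So $J$ contains a typed node of some type $i\le j$. Since $r_i\ge r_j\ge a(G)$, we have $i=j$, and this node is all of $J$. The lemma follows. ∎

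**THEOREM 5.2:** *For all $K\ge k\ge2$ and $0<\varepsilon<1$, there is a table with $OPT(T)>0$ on which every $K$-stable $k$-anonymization costs at least $(\mathcal H_k-\varepsilon)\,OPT(T)$.*

**Proof:** Consider a $K$-stable $k$-anonymization of the table above. Each typed line contains fewer than $K$ records that are not content. So there are at most $Kn/D$ such records in all.

Suppose that a record of type $j$ has cost below $r_j$. By Lemma 5.1, its group has fewer than $k$ content records, and hence has a record that is not content. It follows that at most $kKn/D$ records cost less than the value $r_j$ of their type. The total cost is therefore at least

$$\frac nk\sum_{j=1}^kr_j-\frac{kKn}{D}\cdot kb=nb\Bigl(\mathcal H_k-\frac1b-\frac{k^2K}{D}\Bigr)\ge(\mathcal H_k-\varepsilon)\,OPT(T).\qquad∎$$

Applying Theorem 4.8 to an optimal $\Pi_0$ now gives a tight bound.

**COROLLARY 5.3:** *For every $k\ge2$ and every $K\ge ck$, the price of $K$-stability is at least $\mathcal H_k$ and at most $O(\log k)$.*

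## 6. CONCLUSION

APPROX-DR protects every homogeneous set of $k$ records, but it can be far from optimal in total. We showed that protecting every homogeneous set of $ck$ records costs a factor $\Theta(\log k)$ in the worst case, whatever the size of the table. This price is attained by APPROX-DR itself, once reserves derived from an optimal solution are withheld from it.

Two questions remain. Our constant $c$ is far too large for practice, and we have not determined the price for $2k-1\le K<ck$. We also do not know whether the ratio $O(\log^2k)$ in Corollary 4.9 can be reduced to $O(\log k)$.

## 7. REFERENCES

[1] G. Aggarwal, T. Feder, K. Kenthapadi, R. Motwani, R. Panigrahy, D. Thomas, and A. Zhu. Anonymizing tables. In *ICDT*, 2005.

[2] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012.

[3] I. Caragiannis, E. Micha, and N. Shah. Proportional fairness in non-centroid clustering. In *NeurIPS*, 2024. arXiv:2410.23273.

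[4] C.-K. Chau and K. Elbassioni. Quantifying inefficiency of fair cost-sharing mechanisms for sharing economy. arXiv:1511.05270.

[5] X. Chen, B. Fain, L. Lyu, and K. Munagala. Proportionally fair clustering. In *ICML*, 2019.

[6] Y. Emek, T. Langner, and R. Wattenhofer. The price of matching selfish vertices. arXiv:1112.4632.

[7] J. Farrell and S. Scotchmer. Partnerships. *Quarterly Journal of Economics*, 103, 1988.

[8] A. Gionis and T. Tassa. k-Anonymization with minimal loss of information. *IEEE Transactions on Knowledge and Data Engineering*, 21, 2009.

[9] M. Groß, A. Gupta, A. Kumar, J. Matuschke, D. R. Schmidt, M. Schmidt, and J. Verschae. A local-search algorithm for Steiner forest. In *ITCS*, 2018.

[10] B. Kenig and T. Tassa. A practical approximation algorithm for optimal k-anonymity. *Data Mining and Knowledge Discovery*, 25, 2012.

[11] A. Meyerson and R. Williams. On the complexity of optimal k-anonymity. In *PODS*, 2004.

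[12] H. Park and K. Shim. Approximate algorithms for k-anonymity. In *SIGMOD*, 2007.

[13] E. M. Reingold and R. E. Tarjan. On a greedy heuristic for complete matching. *SIAM Journal on Computing*, 10, 1981.

[14] L. Sweeney. k-Anonymity: a model for protecting privacy. *International Journal of Uncertainty, Fuzziness and Knowledge-Based Systems*, 10(5), 2002.
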